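# An Exact Exchange Rate Between Data Poisoning and Arbitrary Byzantine Gradient Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Farhadkhani, Guerraoui, Hoang and Villemaud (2022) proved that, in convex personalized federated learning, data poisoning can reproduce any gradient attack whose reported gradients converge. We determine what happens without this restriction. After $T$ rounds started at the honest optimum, any model produced by $f$ Byzantine users can be reproduced, to any accuracy, by $m$ users with fixed poisoned datasets whenever

$$m>f\sqrt{1+\tfrac13+\tfrac15+\dots+\tfrac1{2T-1}}.$$

This threshold is exact for every $f$ and $T$. In dimension $d$, the ratio $m/f$ can also be bounded independently of $T$, and the best such bound is $2^{\Theta(d)}$. We further treat arbitrary learning-rate schedules, and identify two situations in which the ratio is one.

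## 1 Introduction

A participant in federated learning can misbehave in two ways. A *poisoner* fabricates a dataset before training and then follows the protocol. A *Byzantine* user sends whatever gradients it likes, and may change them at every round. Poisoning requires little more than an account on a platform, whereas most robustness theory is written for Byzantine users. It is therefore useful to know how far results about one threat apply to the other.

Farhadkhani et al. (2022, Theorem 1) gave an answer for convex personalized learning with local PAC\* guarantees. A single user can drive the global model to a target by a *converging* gradient attack if and only if that user can approach the target by poisoning. However, nothing forces an attacker to converge. Training stops after finitely many rounds, and an attacker can time its messages to bias the final one.

We show that timing does help, so that a one-for-one equivalence fails for general attacks. We then compute how many poisoners are needed to replace $f$ Byzantine users.

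**Contributions.** Our main result is that the exchange rate after $T$ rounds is exactly

$$\Gamma_T=\Big(\sum_{k=1}^T\frac1{2k-1}\Big)^{1/2}=\sqrt{\tfrac12\ln T+O(1)}.$$

It makes no assumption on the attack, and the upper bound depends on neither the dimension nor the heterogeneity of the honest users. For example, three poisoners per Byzantine user suffice for a million rounds.

We then prove that the rate is one for the limit of any convergent training run, even if the attack does not converge. It is also one for attackers who only want to increase the honest loss. Next, we show that the worst rate over all horizons is $2^{\Theta(d)}$, and we determine its order of growth under arbitrary learning rates up to $1/L$, where $L$ is the smoothness constant. Finally, we give an explicit attack that attains $\Gamma_T$.

**Related work.** The framework, and the idea of passing from gradients to data through a model attack, are due to Farhadkhani et al. (2022). Later comparisons of the two threats address different questions. Farhadkhani et al. (2024) show that they have the same minimax optimization error up to constants, which does not say that the outcome of a given attack can be reproduced. Bouaziz et al. (2024) imitate gradient attacks empirically on neural networks, with poisons recomputed at each round. Boudou et al. (2026) separate the threats through the stability of robust aggregation. Suya et al. (2021) and Lu et al. (2023) study which targets poisoning can reach, the latter through a first-order condition similar in spirit to our Lemma 1.

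Technically, we bound the last gradient of gradient descent under bounded adversarial errors. Inexact methods have mostly been analyzed through function values (Schmidt et al., 2011; Devolder et al., 2014; Gösgens and Van Parys, 2025). Time-averaged bounds on the squared gradient are classical, and go back to Brezis (1973) for flows. Baillon (1980) showed that their uniform-in-time analogue fails for unbounded linear generators in Hilbert space. Our potential functions are inspired by the last-iterate analyses of Shamir and Zhang (2013) and Zamani and Glineur (2023), and by smooth convex interpolation (Taylor et al., 2017). Beretta et al. (2026) remove a last-iterate logarithm in fixed dimension for a different quantity, the objective error of the subgradient method. To our knowledge, neither the constant $\Gamma_T$ nor the rate $2^{\Theta(d)}$ was known.

**Structure of the paper.** Section 2 fixes the setting. Section 3 establishes the exchange rate. Section 4 studies the dimension and the learning rate. Section 5 constructs the optimal attack, and Section 6 discusses what remains open. The Appendix contains a complete proof of every result that is only sketched.

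## 2 A Personalized Learning Framework

We use the model of Farhadkhani et al. (2022). Norms are Euclidean. Each user $n$ has a dataset, which defines a convex local loss $\mathcal L_n:\mathbb R^d\to[0,\infty)$. The learning algorithm outputs a minimizer $(\rho^*,\vec\theta^*)$ of

$$\sum_n\mathcal L_n(\theta_n)+\sum_nR(\rho-\theta_n),$$

where $\rho$ is the global model and $\theta_n$ is the local model of user $n$.

The regularization is either $R(x)=\lambda\|x\|$ (called $\ell_2$) or $R(x)=\lambda\sqrt{1+\|x\|^2}$ (smooth-$\ell_2$). We set aside the third standard choice, $\lambda\|x\|^2$, because one poisoner can then reach every model (Appendix B.1).

Fix $H$ honest users and their datasets. They affect the global model only through the convex *honest loss*

$$F(\rho)=\sum_{n\text{ honest}}\ \min_\theta\{\mathcal L_n(\theta)+R(\rho-\theta)\}.$$

This function is $H\lambda$-smooth under smooth-$\ell_2$ regularization. Under either regularization, it is $(\sum_nL_n)$-smooth if each $\mathcal L_n$ is $L_n$-smooth.

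### 2.1 Data Poisoning

**Definition 1.** A model $\rho$ is *$m$-poisonable* if, for every $\varepsilon>0$, one can add $m$ users with fixed datasets to the honest users so that $\|\rho^*-\rho\|\le\varepsilon$.

Local PAC\* learning means that users who supply enough data labeled by their preferred models recover these models approximately, with high probability. It holds for linear and logistic regression (Farhadkhani et al., 2022, Theorems 2 and 3). Throughout, we assume only the following consequence of it.

**Assumption 1.** For all $m\ge1$, $\theta\in\mathbb R^d$ and $\varepsilon>0$, there are datasets for $m$ added users with which each added user $s$ learns a model satisfying $\|\theta_s^*-\theta\|\le\varepsilon$.

### 2.2 Gradient Attacks

At round $t$, each honest user solves its local problem given $\rho^t$ and reports the resulting gradient of $R$. At a kink, it reports a subgradient that certifies optimality. The honest reports add up to some $y^t\in\partial F(\rho^t)$.

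Honest reports have norm at most $\lambda$, so the server discards longer ones. With $f\ge1$ Byzantine users, the update is therefore

$$\rho^{t+1}=\rho^t-\eta_t(y^t+g^t),\qquad\|g^t\|\le f\lambda .\tag{1}$$

A *gradient attack* is any such sequence $(g^t)$. Our upper bounds hold for every sequence, so they cover adaptive, randomized and colluding attackers.

## 3 The Exchange Rate Between Data Poisoning and Gradient Attacks

**Theorem 1 (Exact exchange rate).** *Suppose that the learning rate is a constant $\eta$ and that $F$ is $(1/\eta)$-smooth. For $T\ge1$, let*

$$\varepsilon_T=\frac1{\lambda^2}\min\Big\{\|\nabla F(\rho^0)\|^2,\ \frac{2(F(\rho^0)-\inf F)}{\eta T}\Big\}.$$

*(a) Under any gradient attack by $f$ users, $\rho^T$ is $m$-poisonable for every integer $m>\sqrt{f^2\Gamma_T^2+\varepsilon_T}$.*

*(b) For either regularization, all $f,T,\eta,\lambda$, and every integer $m<f\Gamma_T$, there are a system satisfying these hypotheses with $\varepsilon_T=0$ and a gradient attack by $f$ users such that $\rho^T$ is not $m$-poisonable.*

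The term $\varepsilon_T$ accounts for initialization. It is $O(1/T)$, and it is zero if $\rho^0$ minimizes $F$. Part (a) follows from the next two lemmas. Part (b) is proved in Section 5.

### 3.1 The Poisoning Cost of a Model

Define

$$\operatorname{cost}(\rho)=\frac1\lambda\min_{y\in\partial F(\rho)}\|y\|.$$

The next lemma is a multi-user form of the reduction of Farhadkhani et al. (2022).

**Lemma 1.** *Let $m\ge1$. If $\rho$ is $m$-poisonable, then $\operatorname{cost}(\rho)\le m$. Conversely, $\rho$ is $m$-poisonable if $\operatorname{cost}(\rho)<m$, or if $\operatorname{cost}(\rho)=m$ and $F$ is strictly convex.*

*Sketch of proof.* Each poisoner pulls on the global model with a force of at most $\lambda$. By Assumption 1, it can approximate any smaller force. See Appendix B.1. ∎

Strict convexity holds, for example, under smooth-$\ell_2$ regularization when some honest loss has a ridge term.

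### 3.2 The Cost of an Attacked Iterate

Set $x_t=\rho^t/(\eta f\lambda)$, $u_t=-g^t/(f\lambda)$ and $G(x)=F(\eta f\lambda x)/(\eta f^2\lambda^2)$. Then $G$ is nonnegative, convex and $1$-smooth, and (1) becomes

$$x_{t+1}=x_t-y_t+u_t,\qquad y_t=\nabla G(x_t),\qquad\|u_t\|\le1.\tag{2}$$

In these units, $\operatorname{cost}(\rho^t)=f\|y_t\|$.

**Lemma 2.** *Every trajectory of (2) satisfies*

$$\|y_T\|^2\le\min\Big\{\|y_0\|^2,\frac{2(G(x_0)-\inf G)}T\Big\}+\sum_{k=1}^T\frac{\|u_{T-k}\|^2}{2k-1}.$$

*Sketch of proof.* We compare each iterate with the last one, through a potential that combines the average loss decrease and the average velocity over the remaining rounds. The potential ends at $\|y_T\|^2$. Completing a square shows that the $k$-th round from the end raises it by at most $\|u_{T-k}\|^2/(2k-1)$. See Appendix B.2. ∎

Hence $\operatorname{cost}(\rho^T)^2\le f^2\Gamma_T^2+\varepsilon_T$, and Lemma 1 gives Theorem 1(a).

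### 3.3 When the Rate Is One

**Theorem 2.** *Consider any gradient attack by $f$ users.*

*(a) If $\sum_t\eta_t=\infty$ and $\rho^t\to\rho$, then $\operatorname{cost}(\rho)\le f$. No smoothness is needed.*

*(b) If $F$ is $L$-smooth and all $\eta_t\le1/L$, then for every $t$,*

$$F(\rho^t)\le\max\Big\{F(\rho^0),\ \sup_{\operatorname{cost}(\rho)\le f}F(\rho)\Big\}.$$

The proof is in Appendix C. Suppose now that $F$ is $L$-smooth and strictly convex, and that the learning rate is a constant $\eta\le1/L$. The models of cost at most $f$ are then exactly the $f$-poisonable ones. Each such $\rho$ is the limit of the constant attack $g^t=-\nabla F(\rho)$, under which (1) is gradient descent on a smooth convex function with unique minimizer $\rho$.

In this setting, part (a) recovers the equivalence of Farhadkhani et al. (2022), for any number of attackers and without convergence of the attack. Part (b) says that timing does not increase the worst honest loss.

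### 3.4 Transfer and Impossibility Corollaries

**Corollary 1.** *In the setting of Theorem 1, let $\rho^0$ minimize $F$ and let $m>f\Gamma_T$. If a closed set contains $\rho^*$ under every poisoning by $m$ users, then it contains $\rho^1,\dots,\rho^T$ under every gradient attack by $f$ users.*

Since $\Gamma_T^2\le1+\frac12\ln(2T-1)$, one may take $m=3f$ for all $T\le10^6$. On the other hand, $\Gamma_2>1$ and $\Gamma_T\to\infty$, so Theorem 1(b) yields the following.

**Corollary 2.** *Already after two rounds, $f$ poisoners cannot always reproduce a gradient attack by $f$ users. No constant multiple of $f$ suffices for all systems and horizons.*

## 4 The Roles of the Dimension and the Learning Rate

### 4.1 Fixed Dimension

The attack of Section 5 uses $T$ dimensions. In fixed dimension, the advantage of timing stops growing with $T$. Let $\Lambda(T,d)$ be the supremum of $\operatorname{cost}(\rho^T)/f$ over all attacks and all systems in $\mathbb R^d$ that satisfy the hypotheses of Theorem 1 and start at a minimizer of $F$.

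**Theorem 3.** *There is an absolute constant $c>0$ such that, for either regularization and all $T,d\ge1$,*

$$c\min\{\Gamma_T,2^{cd}\}\le\Lambda(T,d)\le\min\{\Gamma_T,2^{14d+1}\}.$$

*From an arbitrary initial model, $\operatorname{cost}(\rho^T)<2^{14d+1}\max\{f,\operatorname{cost}(\rho^0)\}$ for all $T$.*

*Sketch of proof.* Each doubling of the gradient norm produces a direction whose positive correlation with the earlier directions decays geometrically. A rank argument allows only $14d$ such directions. Conversely, steering the gradient along a fractal curve achieves each doubling with a bounded number of new coordinates. See Appendix D. ∎

In particular, $O(\log\log T)$ dimensions already realize $\Gamma_T$ up to a constant factor.

### 4.2 Arbitrary Learning Rates

**Theorem 4.** *Let $F$ be $L$-smooth, let $0<\eta_t\le1/L$, and put $S=L\sum_{t<T}\eta_t$. Every gradient attack by $f$ users satisfies*

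$$\operatorname{cost}(\rho^T)^2\le\operatorname{cost}(\rho^0)^2+f^2\big(1+\ln(1+S)\big).$$

*For every such schedule, the supremum of $\operatorname{cost}(\rho^T)^2$ over attacks and $L$-smooth systems with $\operatorname{cost}(\rho^0)=0$ is at least $f^2\lfloor\log_4S\rfloor/16$.*

The proof is in Appendix E. For $S\ge4$, the exchange rate is thus $\Theta(\sqrt{\ln S})$, whatever the shape of the schedule.

## 5 An Optimal Gradient Attack

### 5.1 The Attack

The attacker displaces one new coordinate per round. It then slows the return of each displaced coordinate just enough for all of them to keep their largest gradient at time $T$.

Let $\operatorname{hub}_a$ be the Huber function, with $\operatorname{hub}_a(0)=0$ and $\operatorname{hub}_a'(x)=\max\{-a,\min\{x,a\}\}$. On $\mathbb R^T$, take $G(x)=\sum_{k=1}^T\operatorname{hub}_{a_k}(x[k])$, where $a_k>0$ and

$$\frac{a_k^2}{k^2}=\frac1{(2k-1)^2}-\frac1{(2k+1)^2}\quad(k<T),\qquad\frac{a_T^2}{T^2}=\frac1{(2T-1)^2}.$$

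Start from $x_0=0$. When $j$ rounds remain, the attack is

$$u_{T-j}[k]=\begin{cases}(2j-1)\,a_k/k&\text{if }k\ge j,\\0&\text{if }k<j.\end{cases}$$

**Proposition 1.** *This attack satisfies $\|u_t\|=1$ for all $t<T$, and $\|y_T\|=\Gamma_T$.*

*Proof.* By telescoping, $\sum_{k\ge j}a_k^2/k^2=(2j-1)^{-2}$, so $\|u_{T-j}\|=1$.

Coordinate $k$ is zero up to time $T-k$. We claim that

$$x_{T-j}[k]=a_k\Big(1+\frac{j(k-j)}k\Big)\qquad(0\le j<k).$$

For $j=k-1$, the right side equals $u_{T-k}[k]$, as required. If the formula holds for some $j\ge1$, the coordinate is at least $a_k$, so its gradient is $a_k$. The formula for $j-1$ then follows from $j(k-j)-k+2j-1=(j-1)(k-j+1)$.

Thus $y_T=(a_1,\dots,a_T)$, and

$$\|y_T\|^2=\sum_{k=1}^T\frac{k^2-(k-1)^2}{(2k-1)^2}=\Gamma_T^2.\qquad∎$$

### 5.2 From the Attack to a Learning System

**Lemma 3.** *Let $\tilde G\ge0$ be convex, Lipschitz and $L$-smooth, with $\nabla\tilde G(0)=0$. For either regularization and any $\varepsilon>0$, there is a system satisfying Assumption 1 whose honest loss is $L$-smooth and has $\nabla F(0)=0$ and $\sup\|\nabla F-\nabla\tilde G\|\le\varepsilon$. For $\ell_2$ regularization, one can take $F=\tilde G$.*

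The proof is in Appendix F. For a fixed attack and horizon, the last iterate and its gradient depend continuously on the gradient field, in the uniform norm. Undoing the normalization (2), Proposition 1 and Lemma 3 therefore give systems with $\varepsilon_T=0$ and with $\operatorname{cost}(\rho^T)$ arbitrarily close to $f\Gamma_T$. By Lemma 1, this proves Theorem 1(b).

Ordinary linear regression already attains the same ratio as $f\to\infty$ (Appendix F).

**Proposition 2.** *Consider least squares with $\ell_2$ regularization and a sufficiently small ridge term $\nu\|\theta\|^2$, $\nu>0$. There is a system satisfying the hypotheses of Theorem 1, with $\varepsilon_T=0$ and one data point per honest user, in which $f$ users can force $\operatorname{cost}(\rho^T)>f\Gamma_T-\sqrt T$.*

## 6 Conclusion

In convex personalized learning, the outcome of every gradient attack can be reproduced by static poisoning, at a worst-case price of exactly $\Gamma_T$ poisoners per attacker. The price is bounded in fixed dimension, and it is one for limits of convergent runs.

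Our analysis assumes exact local optimization and a server that adds up bounded reports. It counts poisoning users rather than data points. We leave open non-convex losses, other aggregation rules, and the exact constant in the exponent of $2^{\Theta(d)}$.

## Ethics Statement

The attacks constructed here target synthetic worst-case systems. Their purpose is to show what safety margin is needed when a guarantee against poisoning is applied to Byzantine users.

## References

- Assouad, P. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.
- Baillon, J.-B. Caractère borné de certains générateurs de semi-groupes linéaires dans les espaces de Banach. *C. R. Acad. Sci. Paris*, 1980.
- Beretta, G., Cesari, T., Colomboni, R., and Paudice, A. A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980, 2026.
- Bouaziz, W., El-Mhamdi, E.-M., and Usunier, N. Inverting gradient attacks makes powerful data poisoning. arXiv:2410.21453, 2024.
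- Boudou, T., Le Bars, B., Gupta, N., and Bellet, A. Tight stability bounds for robust distributed learning: Byzantine failures hurt generalization more than data poisoning. *ICML*, 2026. arXiv:2506.18020.
- Brezis, H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
- Devolder, O., Glineur, F., and Nesterov, Y. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.
- Farhadkhani, S., Guerraoui, R., Hoang, L.-N., and Villemaud, O. An equivalence between data poisoning and Byzantine gradient attacks. *ICML*, 2022. arXiv:2202.08578.
- Farhadkhani, S., Guerraoui, R., Gupta, N., and Pinot, R. On the relevance of Byzantine robust optimization against data poisoning. arXiv:2405.00491, 2024.
- Gösgens, M. and Van Parys, B. Subgradient methods for nonsmooth convex functions with adversarial errors. arXiv:2510.03072, 2025.
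- Lu, Y., Kamath, G., and Yu, Y. Exploring the limits of model-targeted indiscriminate data poisoning attacks. *ICML*, 2023.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.
- Schmidt, M., Le Roux, N., and Bach, F. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.
- Shamir, O. and Zhang, T. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.
- Suya, F., Mahloujifar, S., Suri, A., Evans, D., and Tian, Y. Model-targeted poisoning attacks with provable convergence. *ICML*, 2021.
- Taylor, A., Hendrickx, J., and Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
- Zamani, M. and Glineur, F. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

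# Appendix

## A Convexity Facts

We use three standard facts about finite convex functions on $\mathbb R^d$.

**(A1)** If $G$ is convex and $L$-smooth, then (Nesterov, 2004, Theorem 2.1.5)

$$\tfrac1{2L}\|\nabla G(x')-\nabla G(x)\|^2\le G(x')-G(x)-\langle\nabla G(x),x'-x\rangle\le\tfrac L2\|x'-x\|^2.$$

**(A2)** Let $\varphi(\rho)=\min_\theta\{A(\theta)+B(\rho-\theta)\}$, where $A,B$ are convex and the minimum is always attained. Then $\varphi$ is convex, and $\partial\varphi(\rho)=\partial A(\theta)\cap\partial B(\rho-\theta)$ at any minimizer $\theta$. If $A$ or $B$ is $L$-smooth, so is $\varphi$.

**(A3)** If $\rho_k\to\rho$ and $y_k\in\partial F(\rho_k)$, then the distance from $y_k$ to the compact convex set $\partial F(\rho)$ tends to zero. In particular, $\operatorname{cost}$ is lower semicontinuous. If differentiable convex functions converge pointwise to a differentiable function, their gradients converge locally uniformly (Rockafellar, 1970, Corollary 24.5.1 and Theorem 25.7).

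## B Proof of the Exchange Rate

### B.1 Proof of Lemma 1

With $m$ poisoners, $\rho^*$ minimizes $F+\sum_{s=1}^mR(\cdot-\theta_s^*)$. Since $R$ is $\lambda$-Lipschitz, $\operatorname{cost}(\rho^*)\le m$. By lower semicontinuity, the same bound holds for every $m$-poisonable model.

Conversely, let $y\in\partial F(\rho)$ with $\|y\|<m\lambda$. We choose $\theta$ so that $\rho$ is the unique minimizer of $F+mR(\cdot-\theta)$.

- For $\ell_2$, take $\theta=\rho$. Uniqueness follows from $\|y\|<m\lambda$.
- For smooth-$\ell_2$, take $\theta=\rho+y/\sqrt{m^2\lambda^2-\|y\|^2}$. Then $m\nabla R(\rho-\theta)=-y$, and $R$ is strictly convex.

Fix $\varepsilon>0$. The minimum of $F+mR(\cdot-\theta)$ on the sphere of radius $\varepsilon$ around $\rho$ exceeds its value at $\rho$. Since $R$ is uniformly continuous on bounded sets, the same is true of $F+\sum_sR(\cdot-\theta_s^*)$ once all $\theta_s^*$ are close enough to $\theta$. Assumption 1 provides datasets with this property. Convexity then forces $\|\rho^*-\rho\|<\varepsilon$.

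For $R=\lambda\|\cdot\|^2$, the same argument applies to every $\rho$, with $m=1$ and $\theta=\rho+y/(2\lambda)$.

Finally, let $F$ be strictly convex and $\operatorname{cost}(\rho)=m$, attained at $y\in\partial F(\rho)$. For $\tau>0$, let $\rho_\tau$ minimize $F+\|\cdot-\rho\|^2/(2\tau)$. Then $y_\tau=(\rho-\rho_\tau)/\tau$ belongs to $\partial F(\rho_\tau)$, and $\rho_\tau\ne\rho$ because $m>0$. Strict monotonicity gives $\langle y-y_\tau,y_\tau\rangle>0$, so $\|y_\tau\|<\|y\|$. Thus $\rho_\tau$ is $m$-poisonable and tends to $\rho$ as $\tau\to0$. The set of $m$-poisonable models is closed, so it contains $\rho$. ∎

### B.2 Proof of Lemma 2

Put $p_t=x_t-y_t$ and $h_t=G(x_t)-\frac12\|y_t\|^2$. The left inequality of (A1) and the recursion (2) become

$$h_i\ge h_j+\langle y_j,p_i-p_j\rangle,\qquad p_{t-1}-p_t=y_t-u_{t-1}.\tag{3}$$

For $t<T$, define

$$z_t=\frac{p_t-p_T}{T-t},\qquad\psi_t=\frac{2(h_t-h_T)}{T-t}-\|z_t\|^2,$$

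and set $z_T=y_T$ and $\psi_T=\|y_T\|^2$. Define $\delta_t$ by

$$\psi_t=\|y_t\|^2-\|y_t-z_t\|^2-\delta_t.\tag{4}$$

Then $\delta_T=0$, and for all $t\le T$,

$$h_t-h_T=\langle y_t,p_t-p_T\rangle-\tfrac12(T-t)\,\delta_t.\tag{5}$$

By (3), $\delta_t\ge0$.

Fix $1\le t\le T$. Write $k=T-t$, $y=y_t$, $z=z_t$, $u=u_{t-1}$ and $v=y-z-u$. From (3),

$$z_{t-1}=z+\frac v{k+1},\qquad2(h_{t-1}-h_T)\ge k(\psi_t+\|z\|^2)+2\langle y,z+v\rangle.$$

Both relations also hold when $k=0$. Consequently,

$$\begin{aligned}(k+1)\psi_{t-1}&\ge k\psi_t+\big(2\langle y,z\rangle-\|z\|^2\big)+2\langle y-z,v\rangle-\frac{\|v\|^2}{k+1}\\&=(k+1)\psi_t+\delta_t+2\langle u+v,v\rangle-\frac{\|v\|^2}{k+1}.\end{aligned}$$

Rearranging and completing the square gives

$$(k+1)(\psi_t-\psi_{t-1})+\delta_t\le-2\langle u,v\rangle-\frac{2k+1}{k+1}\|v\|^2\le\frac{k+1}{2k+1}\|u\|^2.\tag{6}$$

Hence $\psi_t-\psi_{t-1}\le\|u_{t-1}\|^2/(2(T-t)+1)$. Summing over $t$ gives the lemma with $\psi_0$ in place of the minimum.

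By (4), $\psi_0\le\|y_0\|^2$. By (A1), $h_T\ge G(x_T-y_T)\ge\inf G$, so also $\psi_0\le2(G(x_0)-\inf G)/T$. ∎

## C Proof of Theorem 2

(a) Let $\Sigma_T=\sum_{t<T}\eta_t$ and $\bar y_T=\Sigma_T^{-1}\sum_{t<T}\eta_ty^t$. Summing (1) gives

$$\|\bar y_T\|\le f\lambda+\|\rho^0-\rho^T\|/\Sigma_T.$$

By (A3), the distance from $y^t$ to the convex set $\partial F(\rho)$ tends to zero. Since $\Sigma_T\to\infty$, the same holds for $\bar y_T$. Hence $\operatorname{cost}(\rho)\le f$.

(b) Let $\bar F$ be the supremum in the statement, which we may assume finite. Write $B=f\lambda$ and $y=y^t$. It suffices to prove $F(\rho^{t+1})\le\max\{F(\rho^t),\bar F\}$. By smoothness,

$$F(\rho^{t+1})\le F(\rho^t)-\eta_t\langle y,y+g^t\rangle+\tfrac{\eta_t}2\|y+g^t\|^2\le F(\rho^t)+\tfrac{\eta_t}2(B^2-\|y\|^2).$$

This settles the case $\|y\|\ge B$. If $y=0$, then $\|y^{t+1}\|\le L\eta_tB\le B$, so $F(\rho^{t+1})\le\bar F$.

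Otherwise, $F$ tends to infinity along the ray $\rho^t+\tau y/\|y\|$, $\tau\ge0$. Since $\bar F<\infty$, the ray contains a point $\rho'$ whose gradient $y'$ has norm exactly $B$. At this point, $L\tau\ge\|y'-y\|\ge B-\|y\|$. By (A1),

$$\bar F\ge F(\rho')\ge F(\rho^t)+\tau\|y\|+\frac{\|y'-y\|^2}{2L}\ge F(\rho^t)+\frac{B^2-\|y\|^2}{2L}\ge F(\rho^{t+1}).\qquad∎$$

## D Proof of Theorem 3

### D.1 The Upper Bound

Lemma 2 gives $\Lambda(T,d)\le\Gamma_T$. For the bound in terms of $d$, normalize as in (2), with $\max\{f,\operatorname{cost}(\rho^0)\}$ in place of $f$. Then $\|y_0\|\le1$ and $\|u_t\|\le1$. Suppose that $\|y_T\|\ge2^n$ for an integer $n\ge1$. We must show that $n\le14d$. We keep the notation of Appendix B.2.

**Rounds at which the potential rises.** If $\psi_t\ge\psi_{t-1}$, then (6) gives $\delta_t\le-2\langle u,v\rangle-\|v\|^2=\|u\|^2-\|u+v\|^2$. Therefore

$$\|y_t-z_t\|^2+\delta_t\le1.\tag{7}$$

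For $1\le i\le n$, let $t_i$ be the first time at which $\psi_t\ge4^i$. Since $\psi_0\le1$, $\psi_T\ge4^n$, and $\psi$ rises by at most $1$ per round, we have $0<t_1<\dots<t_n\le T$ and $\psi_{t_i}\le4^i+1$. Moreover, (7) holds at each $t_i$. Write $Y_i=y_{t_i}$ and $Z_i=z_{t_i}$. By (4) and (7), $4^i\le\|Y_i\|^2\le4^i+2$, so

$$\|Y_i\|\le2^i+\tfrac12,\qquad\|Y_i-Z_i\|\le1,\qquad\|Z_i\|\ge2^i-1\ge2^{i-1}.$$

**Correlations.** Let $i<j$. Applying (5) at $t_i$, then (3), then (5) and (7) at $t_j$, we get

$$\begin{aligned}\langle Y_i,p_{t_i}-p_T\rangle&\ge h_{t_i}-h_T\ge h_{t_j}-h_T+\langle Y_j,p_{t_i}-p_{t_j}\rangle\\&\ge\langle Y_j,p_{t_i}-p_T\rangle-\tfrac12(T-t_j).\end{aligned}$$

Dividing by $T-t_i$ gives $\langle Y_j,Z_i\rangle\le\langle Y_i,Z_i\rangle+\frac12$. Hence

$$\langle Z_j,Z_i\rangle\le\|Z_i\|(\|Y_i\|+1)+\tfrac12\le\|Z_i\|(2^i+2).$$

Let $M$ be the Gram matrix of the unit vectors $Z_i/\|Z_i\|$. We have shown that $M_{ij}\le\min\{1,4\cdot2^{-|i-j|}\}$.

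**Rank.** The positive entries in each row of $M$ sum to at most $7$. The sum of all entries is nonnegative, because $M$ is positive semidefinite. Thus $\sum_{i,j}M_{ij}^2\le\sum_{i,j}|M_{ij}|\le14n$. Since $M$ has rank at most $d$, Cauchy–Schwarz on its eigenvalues gives

$$n^2=(\operatorname{tr}M)^2\le d\sum_{i,j}M_{ij}^2\le14dn.\qquad∎$$

### D.2 The Lower Bound

All constants below are absolute. Given a large integer $n$, we construct a trajectory of (2) that starts at a minimizer and reaches a gradient norm of order $\sqrt n$. It uses $O(\ln n)$ dimensions and $e^{O(n)}$ rounds.

**Step 1: unit vectors with decaying correlations.** Assouad (1983) proved that a doubling metric space, equipped with the square root of its metric, admits a bi-Lipschitz embedding into a finite-dimensional Euclidean space. Apply this to the circle $\mathbb R/2\mathbb Z$. Scale the image into the ball of radius $1/2$, and lift it to a sphere by the bi-Lipschitz map $x\mapsto(x,\sqrt{1-\|x\|^2})$. We obtain unit vectors $\zeta(\sigma)$, $\sigma\in\mathbb R$, in a fixed dimension, and constants $\alpha,\beta>0$, such that

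$$\begin{aligned}\|\zeta(\sigma)-\zeta(\sigma')\|^2&\le\beta|\sigma-\sigma'|&&\text{for all }\sigma,\sigma',\\\langle\zeta(\sigma),\zeta(\sigma')\rangle&\le1-\alpha|\sigma-\sigma'|&&\text{if }|\sigma-\sigma'|\le1.\end{aligned}$$

Let $e_0,e_1,\dots$ be orthonormal. For $\sigma=l/2+r$, with an integer $l\ge0$ and $0\le r<1/2$, put $\xi(\sigma)=\cos(\pi r)e_l+\sin(\pi r)e_{l+1}$. This curve is $\pi$-Lipschitz. Its inner products lie in $[0,1]$ and vanish when $|\sigma-\sigma'|\ge1$.

For $1\le k\le n$, set $\sigma_k=(\ln k)/\alpha$ and $\omega_k=\xi(\sigma_k)\otimes\zeta(\sigma_k)$. These unit vectors span $O(\ln n)$ dimensions. For $j<k$ and some integer constant $C\ge1$,

$$\langle\omega_j,\omega_k\rangle\le e^{-\alpha(\sigma_k-\sigma_j)}=\frac jk,\qquad\langle\omega_j,\omega_{j+1}\rangle\ge1-\frac Cj.$$

The second bound holds because $\|\omega_j-\omega_{j+1}\|\le\pi/(\alpha j)+\sqrt{\beta/(\alpha j)}$.

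**Step 2: gradients and velocities.** Let $b_k=\sqrt k\,\omega_k$ and $D(j,k)=\langle b_j-b_k,b_j\rangle$. For $j<k$,

$$D(j,k)\ge j\big(1-\sqrt{j/k}\big)\ge\tfrac14\min\{j,k-j\},$$

and $D(j,j+1)\le C$ for $j\ge C$.

Assume $n>4C$ and set $j_1=4C+1$. While $j_i<n$, let $j_{i+1}$ minimize $D(j_i,k)$ over $j_i<k\le n$. Then $D(j_i,j_{i+1})\le C$, which forces $j_{i+1}-j_i\le4C$. The sequence ends at $j_N=n$, with $N\le n$.

Put $V_0=0$ and $V_i=b_{j_i}$. Since $\|b_k-b_j\|^2=k-j+2D(j,k)$ and $\|V_1\|^2=4C+1$, we have for $1\le i\le N$

$$\|V_i\|^2-\|V_{i-1}\|^2\le6C,\qquad\|V_i-V_{i-1}\|^2\le6C.\tag{8}$$

Add one coordinate, and define $Y_0=0$, $Y_i=(V_i,1)$ for $i\ge1$, $W_1=(0,-1)$, and $W_i=(V_{i-1},0)$ for $i\ge2$. Then $\|Y_i-W_i\|^2\le10C$. For $1\le i\le N$ and $0\le k\le N$,

$$\langle Y_k-Y_i,W_i\rangle\ \begin{cases}\le0&\text{if }k>i,\\\ge1/4&\text{if }k=i-1,\\\ge-6C(i-k)^2&\text{if }k<i-1.\end{cases}\tag{9}$$

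For $i=1$, this is immediate. For $i\ge2$, the first line is the minimality of $j_i$, and the second is $D\ge1/4$. The third follows from (8), the triangle inequality, and

$$2\langle V_i-V_k,V_{i-1}\rangle\le\|V_i\|^2-\|V_k\|^2+\|V_{i-1}-V_k\|^2.$$

**Step 3: a convex function with these gradients.** Fix an integer $A\ge2$ with $6C\sum_{l\ge2}l^2A^{1-l}\le1/4$. Let $p(t)$ be the continuous path from $p(0)=0$ that goes through phases $i=1,\dots,N$, where phase $i$ has duration $\tau_i=A^{N-i}$ and velocity $-W_i$.

Let $\ell_0=0$. Let $\ell_i$ be the affine function with gradient $Y_i$ that agrees with $\ell_{i-1}$ at the point where phase $i$ begins. Define the continuous function $\phi$ by $\phi(t)=\ell_i(p(t))$ during phase $i$.

We claim that $\phi(t)-\ell_k(p(t))\ge0$ for all $k$ and $t$. This difference vanishes during phase $k$, or at time $0$ if $k=0$. Its derivative during phase $i$ is the quantity in (9). Before phase $k$ it is nonincreasing, hence nonnegative. During phase $k+1$ it increases, by at least $\tau_{k+1}/4$ in total. Over all later phases, it can lose at most

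$$6C\sum_{l=2}^{N-k}l^2\tau_{k+l}\le\tau_{k+1}/4.$$

This proves the claim. Therefore $h=\max_k\ell_k\ge0$ satisfies $0\in\partial h(0)$, and $Y_i\in\partial h(p(t))$ throughout phase $i$.

**Step 4: the attack.** Let $G(x)=\min_p\{h(p)+\frac12\|x-p\|^2\}$. By (A2), $G$ is nonnegative, convex, Lipschitz and $1$-smooth, and $\nabla G(p+y)=y$ whenever $y\in\partial h(p)$.

Set $x_0=y_0=0$. For an integer $t$ such that $[t-1,t]$ lies in phase $i$, set $y_t=Y_i$ and $x_t=p(t)+y_t$. Then $y_t=\nabla G(x_t)$ and

$$x_t=x_{t-1}-y_{t-1}+(Y_i-W_i).$$

With $K=\sqrt{10C}$, replace $G(x)$ by $G(Kx)/K^2$ and $x_t$ by $x_t/K$. This gives a trajectory of (2) with at most $A^n$ rounds and final gradient norm at least $\sqrt{n/(10C)}$. Its dimension is at most $C'\ln n$, for a constant $C'$.

The attacker may idle at the start and ignore extra coordinates. So Lemma 3 yields $\Lambda(T,d)\ge\sqrt{n/(10C)}$ for $n=\lfloor\min\{\log_AT,e^{d/C'}\}\rfloor$, provided that $n>4C$. Since $\Gamma_T^2\le1+\frac12\ln(2T)$, this is the claimed bound.

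If $n\le4C$, then $T$ or $d$ is bounded by an absolute constant. For $c$ small enough, the claim then follows from $\Lambda(T,d)\ge1$, which is the one-round case of Proposition 1. ∎

## E Proof of Theorem 4

Normalize as in (2), with $1/L$ in place of $\eta$, and rename $L\eta_t$ as $\eta_t$. Then $x_{t+1}=x_t-\eta_t(y_t-u_t)$, with $\eta_t\le1$ and $\sum_{t<T}\eta_t=S$.

**Upper bound.** For $s>0$, define

$$\Phi_s(x)=\max_z\Big\{\frac2s\big(G(x)-G(x-sz)\big)-\|z\|^2\Big\}.$$

By (A1), $\|\nabla G(x)\|^2/(1+s)\le\Phi_s(x)\le\|\nabla G(x)\|^2$. We show that one step $x^+=x-\eta(\nabla G(x)-u)$, with $0<\eta\le1$, satisfies

$$\Phi_s(x^+)\le\Phi_{s+\eta}(x)+\frac{\eta\|u\|^2}{1+s}.\tag{10}$$

Let $z$ attain $\Phi_s(x^+)$, and let $q=x^+-sz$, so that $z=\nabla G(q)$. Put

$$a=\nabla G(x^+)-z,\quad b=\nabla G(x)-\nabla G(x^+),\quad v=a+b-u,\quad\gamma=\frac\eta{s+\eta+1}.$$

Then $x=x^++\eta(z+v)$ and $x-(s+\eta)(z+\gamma v)=q+\gamma v$. Test $\Phi_{s+\eta}(x)$ at $z+\gamma v$, and bound $G(q+\gamma v)$ by smoothness. This gives

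$$(s+\eta)\Phi_{s+\eta}(x)\ge2\big(G(x)-G(q)\big)-(s+\eta)\|z\|^2-2\eta\langle z,v\rangle-\eta\gamma\|v\|^2.$$

The definition of $z$ and two applications of (A1) give

$$\begin{aligned}2\big(G(x^+)-G(q)\big)&=s\Phi_s(x^+)+s\|z\|^2,\\2\big(G(x)-G(x^+)\big)&\ge2\eta\langle z+a,z+v\rangle+\|b\|^2,\\\|z\|^2+2\langle a,z\rangle&\ge\Phi_s(x^+)+\|a\|^2/s.\end{aligned}$$

Substituting these in turn yields $(s+\eta)\big(\Phi_{s+\eta}(x)-\Phi_s(x^+)\big)\ge\eta Q$, where

$$Q=\frac{\|a\|^2}s+2\langle a,v\rangle-\gamma\|v\|^2+\frac{\|b\|^2}\eta.$$

Write $v=a-(u-b)$ and minimize over $a$. We obtain

$$Q\ge\frac{\|b\|^2}\eta-\frac{s+\eta}{2s+1+\eta}\|u-b\|^2\ge-\frac{s+\eta}{s+1}\|u\|^2.$$

The last step uses $\eta\le1$ and the Cauchy–Schwarz inequality

$$\|u-b\|^2\le\Big(\eta+\frac{s+1}{s+\eta}\Big)\Big(\frac{\|b\|^2}\eta+\frac{s+\eta}{s+1}\|u\|^2\Big).$$

This proves (10).

Let $s_t=\sum_{t\le j<T}\eta_j$. Apply (10) at round $t$ with $s=s_{t+1}+\epsilon$, sum over $t$, and let $\epsilon\to0$. Since $\eta_t\le1$,

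$$\|y_T\|^2-\|y_0\|^2\le\sum_{t<T}\frac{\eta_t}{1+s_{t+1}}\le\sum_{t<T}\Big(\ln\frac{1+s_t}{1+s_{t+1}}+\frac1{1+s_{t+1}}-\frac1{1+s_t}\Big)\le\ln(1+S)+1.$$

**Lower bound.** We may assume that $d=\lfloor\log_4S\rfloor\ge1$. Take $G(x)=\sum_{k=0}^{d-1}\operatorname{hub}_{1/4}(x[k])$ and $x_0=0$. Use $u_t=e_k$ when $4^k\le s_t<4^{k+1}$ with $0\le k<d$, and $u_t=0$ otherwise.

The rounds that push coordinate $k$ have total step size at least $3\cdot4^k-1$. The coordinate is zero before them. From the first of them onward, the honest gradients decrease it by at most $4^{k+1}/4$ in total. It therefore ends at a value of at least $2\cdot4^k-1\ge1$. Hence $\|y_T\|^2=d/16$, and Lemma 3 concludes. ∎

## F Realizing the Attacks

**Proof of Lemma 3.** Give each of $H$ honest users the loss $\tilde G/H$. Then

$$F(\rho)=\min_\theta\{\tilde G(\theta)+HR(\rho-\theta)\},$$

which is $L$-smooth by (A2) and is minimized at $0$.

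For $\ell_2$ regularization, $F=\tilde G$ as soon as $H\lambda$ exceeds the Lipschitz constant of $\tilde G$. For smooth-$\ell_2$, the minimizer $\theta$ satisfies $\nabla F(\rho)=\nabla\tilde G(\theta)=H\nabla R(\rho-\theta)$. Since $\nabla\tilde G$ is bounded, $\|\rho-\theta\|\to0$ uniformly in $\rho$ as $H\to\infty$. Hence $\nabla F\to\nabla\tilde G$ uniformly.

Let added users have least-squares losses. The $d$ data points $(Me_i,M\theta[i])$ give the loss $\frac{M^2}2\|\cdot-\theta\|^2$. Optimality then forces $\|\theta_s^*-\theta\|\le\lambda/M^2$, so Assumption 1 holds. ∎

**Proof of Proposition 2.** Let $n_k=\lfloor fa_k\rfloor$ and $H=\sum_kn_k$. If $H=0$, then $f\Gamma_T<\sqrt T$ and the claim is trivial. Otherwise, for each $k$ with $n_k>0$, give $n_k$ users a single data point with label $0$ and feature vector

$$\sqrt{(1/\eta-2\nu H)/n_k}\;e_k.$$

The Hessians of the honest local losses sum to at most $I/\eta$. Shifting $\rho$ and all honest local models by the same vector $w$ shows that $F(\rho+w)\le F(\rho)+\langle\nabla F(\rho),w\rangle+\|w\|^2/(2\eta)$. Thus $F$ is $(1/\eta)$-smooth. It is minimized at $0$, and Assumption 1 holds by local PAC\* learning.

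For $\nu=0$, the normalized honest loss is $\sum_k\operatorname{hub}_{n_k/f}(x[k])$. Run the attack of Section 5.1 with $n_k/f\le a_k$ in place of $a_k$. It remains admissible, and it gives

$$\operatorname{cost}(\rho^T)=\|(n_1,\dots,n_T)\|>f\Gamma_T-\sqrt T.$$

As $\nu\to0$, the honest losses converge pointwise to the loss at $\nu=0$. By (A3), their gradients converge locally uniformly, so the strict inequality persists for all small $\nu>0$. ∎
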